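# EXACT PURE NETWORK MODELS OF GENERALIZED NETWORKS: ONE FIXED RATIONAL MULTIPLIER IS CHEAP, TWO CAN BE EXPONENTIALLY EXPENSIVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multipliers can sometimes be removed from a generalized network by scaling. We ask whether they can be removed in other cases by adding nodes and arcs, so that the feasible flows become an exact affine image of the flows in a capacitated pure network. We show that (1) if only one of the $m$ arcs has a multiplier other than 1, and that multiplier is a ratio $g/h$ of positive integers, then $2(\max\{g,h\}-1)(m+1)$ arcs suffice; (2) for any two fixed positive rational multipliers other than 1, there are networks with $O(n^2)$ arcs, only two of which carry these multipliers, that require $\Omega(2^n/n^{5/2})$ arcs; and (3) a network with $3n$ arcs, whose multipliers other than 1 are the first $n$ primes and their reciprocals, requires $\Omega(2^{n/2}/n^2)$ variables even if the pure network is replaced by an arbitrary totally unimodular system.

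## 1. INTRODUCTION

A generalized network (GN) problem is a linear program whose variables are flows on arcs, where each arc multiplies the flow it carries by a positive constant. The network is *pure* if all of these multipliers equal 1. Elam, Glover and Klingman [3] carried the strongly feasible bases of pure networks [1] over to GN problems. In discussing the limits of their method, they call the passage from the one class to the other a "major leap."

Their algorithm certainly needs more apparatus than its predecessors, including quasi-trees, loop factors and a rule for orienting loops. But this does not show that the problems are essentially more general. Glover and Klingman [6] proved that a connected GN problem without full row rank can be rescaled into a pure one. Scaling fails as soon as one loop has a factor other than 1, yet a somewhat larger pure network might still describe the same flows. The pure network algorithm would then solve the GN problem for every objective function.

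This paper determines how many multipliers it takes to rule out such a reformulation. For fixed rational multipliers and exact reformulations, the answer is two.

1. A single multiplier $g/h$ can be removed by linking $2(\max\{g,h\}-1)$ scaled copies of the network, half of them mirrored (Theorem 1).
2. Two multipliers, for instance both equal to 2, can force exponentially many arcs. The example is an assignment network with unit supplies and two added conversion facilities (Theorem 2).
3. When the number of multipliers is allowed to grow, even totally unimodular reformulations can be exponentially large (Theorem 3).

The closest earlier work is that of Fiorini and Pashkovich [5]. They proved exponential lower bounds for reformulations by *uncapacitated* pure networks and posed the capacitated case as an open problem. Their basic example, the assignment polytope, is itself a capacitated pure network. For nonbipartite matchings and tours, lower bounds hold against all linear programs [4, 8], but such bounds cannot distinguish one kind of network from another. We know of no published result that separates capacitated pure networks from generalized networks.

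Two ingredients of our proof are adapted from [5], namely the labeling in Remark 1 and the count in Remark 7. The new steps, in Remarks 4–6, deal with capacities. They show that a small reformulation would contain a family of scaled copies of the network, and that two multipliers impose incompatible conditions on such a family. The idea of averaging a system with its mirror image, used in Theorem 1, goes back to the doubling device for two-variable inequalities [7].

## 2. PROBLEM STATEMENT

The GN problem is to minimize a linear function subject to

$$Ax=b,\qquad l\le x\le u, \tag{1}$$

where bounds may be infinite. The column of an arc $(i,j)$ has $-1$ in row $i$ and a multiplier $a>0$ in row $j$. The column of a slack or surplus arc has a single entry $\pm1$. An arc with $a\ne1$ will be called a *gain arc*.

A matrix is *pure* if each column has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. A *pure model* of a polyhedron $R$ consists of a system of the form (1) with a pure matrix, together with an affine map $f$ that sends its solution set $Q$ onto $R$. The *size* of the model is its number of columns. The requirements, the bounds and the coefficients of $f$ may be arbitrary real numbers.

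Minimizing $c^Tf(x)$ over $Q$ minimizes $c^Tz$ over $R$, so one model serves every objective. Our problem is to find the least size of a pure model of the solution set of (1).

## 3. BACKGROUND

A pure model of size $M$ can be brought to the *standard form*

$$Q=\{x\ge0: Nx=b\}$$

with at most $2M$ arcs, each having a tail and a head (possibly equal). To do so, append the negative of the sum of all rows and translate the variables. Replace an arc having only an upper bound by its mirror, that is, the oppositely directed arc carrying the negated flow. Replace a free arc by itself and its mirror. Replace an arc $(v,w)$ with $0\le x\le u$ by two arcs from $v$ and $w$ into a new node of requirement $u$, and reduce the requirement of $w$ by $u$.

Finally, delete every arc whose flow vanishes throughout $Q$. If $Q$ is nonempty, it then contains a strictly positive point.

**Remark 1:** Let $R\subseteq\{z\ge0: Cz=r\}$, and suppose that each coordinate vanishes at some point of $R$. For any pure model of $R$ in standard form, there are matrices $W\ge0$ and $\Phi$ such that

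$$f(x)=Wx\ \text{ on }Q,\qquad CW=\Phi N,\qquad \Phi b=r.$$

**Proof:** Each coordinate $f_e(x)=F_ex+f_e(0)$ has minimum 0 on $Q$. By duality there is a row vector $\pi$ with $F_e-\pi N\ge0$ and $\pi b+f_e(0)=0$. Take $F_e-\pi N$ as row $e$ of $W$.

Now $CWx=r$ throughout $Q$. Since $Q$ has a strictly positive point, $CW$ vanishes on the kernel of $N$. Hence $CW=\Phi N$ for some $\Phi$, and $\Phi b=CWx=r$ for any $x\in Q$. ∎

The columns of $\Phi$ are vector-valued node potentials. In Section 5 we use them as the positions of the nodes in space.

## 4. NETWORKS WITH ONE GAIN ARC

### 4.1 A Polynomial Identity

Let the multiplier be $a=g/h$, where $g\ne h$ are positive integers, and put

$$\mu(X)=hX^g-gX^h+(g-h).$$

**Remark 2:** There is a set $K$ of $2(\max\{g,h\}-1)$ triples $(\ell_k,s_k,\alpha_k)$, with $\ell_k$ an integer, $s_k=\pm1$ and $\alpha_ks_k>0$, such that

$$\sum_{k\in K}\alpha_kX^{\ell_k}\mu(X^{s_k})=0. \tag{2}$$

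**Proof:** Exchanging $g$ and $h$ only changes the sign of $\mu$, so assume $g>h$. Define

$$\gamma_k=\min\{(g-h)(k+1),\ h(g-k-1)\}>0,\qquad k=0,\dots,g-2,$$

and $\gamma(X)=\sum_k\gamma_kX^k$. Taking second differences of the sequence $\gamma_k$ gives $\mu(X)=(1-X)^2\gamma(X)$. Use the triples $(-k,1,\gamma_k)$ and $(k+2,-1,-\gamma_k)$. The left side of (2) becomes

$$\gamma(1/X)\,\mu(X)-X^2\gamma(X)\,\mu(1/X),$$

and both products equal $(1-X)^2\gamma(X)\gamma(1/X)$. ∎

### 4.2 Linking the Copies

**Theorem 1:** If a GN problem has $m$ arcs and exactly one gain arc, with multiplier $g/h$, then its feasible set has a pure model of size $2(\max\{g,h\}-1)(m+1)$.

**Proof:** Let $t$ be the flow on the gain arc $(i,j)$. Let $x$ be the vector of the other flows, with pure matrix $N$. Introduce a free variable $t'$ for the amount delivered by the gain arc. The problem consists of the bounds on $x$ and $t$, the equation $ht'=gt$, and

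$$Nx-te_i+t'e_j=b. \tag{3}$$

Write $\sigma(v)$ for the sum of the entries of a vector $v$. Summing the rows of (3) gives

$$t'-t=\sigma(b)-\sigma(Nx). \tag{4}$$

For each $k\in K$, take variables $x_k,t_k,t'_k$ subject to (3) and the bounds. Omit $ht'_k=gt_k$. Instead, require the coefficient of each power of $X$ to vanish in

$$\sum_{k\in K}\alpha_k\Big[t_kX^{\ell_k+s_kg}-t'_kX^{\ell_k+s_kh}+\big(\sigma(b)-\sigma(Nx_k)\big)X^{\ell_k}\Big]. \tag{5}$$

*This system is pure.* Multiply copy $k$ of (3) by $\alpha_k$, and use $\alpha_kx_k$, $\alpha_kt_k$, $\alpha_kt'_k$ as variables, adjusting their bounds accordingly. A column of $N$ with two nonzero entries does not occur in (5). Each other nonzero column has one entry $\pm1$ in (3) and acquires one entry of the opposite sign from (5). The total number of columns is $|K|(m+1)$.

Let $f$ be the average of the vectors $(x_k,t_k)$ with weights proportional to $\alpha_ks_k>0$. Substitute (4) into (5) and differentiate at $X=1$. This gives

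$$\sum_k\alpha_ks_k(gt_k-ht'_k)=0.$$

The weighted average of the copies therefore satisfies $ht'=gt$, as well as (3) and the bounds. Thus $f$ maps into the feasible set.

Conversely, give every copy the same feasible flow $(x,t)$, with $t'=gt/h$. By (4), expression (5) equals $t/h$ times the left side of (2), and so vanishes. Thus $f$ is onto. ∎

For a multiplier of 2, the model consists of just one copy of the network and one mirror copy.

## 5. NETWORKS WITH TWO GAIN ARCS

### 5.1 Fundamental Definitions

Fix positive rational numbers $a_1=g_1/h_1$ and $a_2=g_2/h_2$, both different from 1, with $g_r,h_r$ positive integers. Put

$$n_0=\max\{3,g_1,h_1,g_2,h_2\}.$$

Our network has a set $I$ of $n$ sources, each shipping at most one unit, and a disjoint set $J$ of $n$ sinks, each receiving at most one unit. Every source has an arc to every sink. There are also two *converters*. Converter $r$ is a single gain arc with multiplier $a_r$. Its tail receives an arc from every source, and its head sends an arc to every sink. No other arc is a gain arc.

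The flows on the two gain arcs are determined by the other flows, so we eliminate them. Work in the space $V=\mathbb R^I\times\mathbb R^J\times\mathbb R^2$, with unit vectors $e_i$ $(i\in I)$, $e_j$ $(j\in J)$, $w_1$ and $w_2$. Let $\mathbf 1$ have ones on $I\cup J$ and zeros in the last two places. The feasible set is

$$P_n=\{z\ge0: Cz=\mathbf 1\},$$

where $C$ has the following $d=n^2+6n$ columns:

| Arc | Column |
|---|---|
| source $i$ to sink $j$ | $e_i+e_j$ |
| source $i$ to converter $r$ | $e_i+a_rw_r$ |
| converter $r$ to sink $j$ | $e_j-w_r$ |
| slack at $i$, or at $j$ | $e_i$, or $e_j$ |

Every perfect matching of $I$ with $J$ is an integer point of $P_n$. For $p\in V$, let $y(p)\in\mathbb R^2$ denote its last two coordinates. The *height* of $p$ is the sum of its coordinates in $I\cup J$. Every column has positive height.

A *step* for $z\in P_n$ is an ordered pair of points $(p,q)$ such that $q-p$ is a positive multiple of a column on which $z$ is positive.

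A *layout* of order $n$ is a finite set $S\subset V$ with a function $\beta:S\to\mathbb R$, extended by zero outside $S$, that satisfies two conditions.

1. The *moment* $\sum_p\beta(p)\,p$ equals $\lambda\mathbf 1$ for some $\lambda>0$.
2. Every integer point $z$ of $P_n$ has a *routing*. This is a set of steps for $z$, with ends in $S$ and positive weights $\omega_{pq}$, such that at each point the entering weight minus the leaving weight equals $\beta$.

A point with $\beta(p)\ne0$ is a *terminal*. For any routing and any function $\varphi$ on $V$,

$$\sum_p\beta(p)\varphi(p)=\sum_{(p,q)}\omega_{pq}\big(\varphi(q)-\varphi(p)\big). \tag{6}$$

In particular $\sum_p\beta(p)=0$, so a translate of a layout is again a layout.

**Remark 3:** Let $R\subseteq P_n$ be a polyhedron containing all integer points of $P_n$. A pure model of $R$ of size $M$ yields a layout with $|S|\le2M(d+1)$.

**Proof:** Pass to standard form. Each coordinate vanishes either at a perfect matching or at the point using only slack arcs, so Remark 1 applies.

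Place node $v$ at the column $\Phi_v$ of $\Phi$. If arc $k$ runs from $v$ to $w$, then $\Phi_w-\Phi_v=CW_k$, where $W_k\ge0$ is column $k$ of $W$. Join $\Phi_v$ to $\Phi_w$ by a chain that adds the nonzero terms of $CW_k$ one column of $C$ at a time. Let $S$ consist of the points of these chains. Let $\beta(p)$ be the total requirement of the nodes placed at $p$. The moment is $\Phi b=\mathbf 1$.

Given an integer point $z$, choose $x\in Q$ with $Wx=z$. If $x_k>0$, then $W_k$ vanishes wherever $z$ does, so the links of chain $k$ are steps for $z$. Giving them weight $x_k$ produces a routing. ∎

### 5.2 Contracting a Pair

Let $n\ge2$, and fix $i\in I$ and $j\in J$. Divide $S$ into classes

$$S_\kappa=\{p\in S:p_j-p_i=\kappa\}.$$

Delete coordinates $i$ and $j$ from the points of one class, adding the values of $\beta$ at points that become equal. We call the result the *contraction* of the class.

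Every integer point $z'$ of $P_{n-1}$, on the remaining sources and sinks, extends to an integer point $z$ of $P_n$ by matching $i$ with $j$. Every step for $z$ preserves $p_j-p_i$, so a routing of $z$ splits among the classes. Under contraction, the steps parallel to $e_i+e_j$ disappear and the others become steps for $z'$. Hence each contraction satisfies condition 2.

Take $z'$ to be a perfect matching. By (6), the moment of a contraction is a nonnegative combination of the columns of $z'$. This holds for every perfect matching, so the moment is $\lambda_\kappa\mathbf 1$ with $\lambda_\kappa\ge0$. Moreover, $\sum_\kappa\lambda_\kappa=\lambda$.

Call a class *active* if $\lambda_\kappa>0$. Call the layout *irreducible* if every pair $(i,j)$ has exactly one active class, and denote the corresponding value of $\kappa$ by $\kappa_{ij}$.

**Remark 4:** A layout of order $n\ge2$ that is not irreducible yields a layout of order $n-1$ with at most $|S|/2$ points. An irreducible layout has the following property:

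> $(*)$ In a routing of a perfect matching that contains $(i,j)$, every step not parallel to $e_i+e_j$ lies in the hyperplane $p_j-p_i=\kappa_{ij}$.

**Proof:** If some pair has two active classes, contract the smaller one. For $(*)$, note that a step not parallel to $e_i+e_j$ still has positive height after contraction. By (6), the class containing it is active. ∎

### 5.3 Special Properties of an Irreducible Layout

Throughout this subsection the layout is irreducible and $n\ge n_0$.

**Remark 5:** After a translation, all $\kappa_{ij}$ equal zero, and every terminal has one of the forms

$$\tau\mathbf 1+y,\qquad \tau\mathbf 1-se_i+y,\qquad \tau\mathbf 1+se_j+y,$$

where $\tau\in\mathbb R$, $s\ne0$, and $y$ is a combination of $w_1$ and $w_2$.

**Proof:** Let $k\in I$ with $k\ne i$. Apply (6) to a perfect matching containing $(i,j)$, with $\varphi(p)=(p_j-p_i)p_k$. No step changes $p_j-p_i$. By $(*)$, every step that changes $p_k$ has $p_j-p_i=\kappa_{ij}$. Therefore

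$$\sum_p\beta(p)(p_j-p_i)p_k=\kappa_{ij}\sum_p\beta(p)p_k=\kappa_{ij}\lambda.$$

Given $i,i'\in I$ and $j,j'\in J$, choose $k\notin\{i,i'\}$, which is possible since $n\ge3$. The displayed formula gives

$$\kappa_{ij}-\kappa_{ij'}-\kappa_{i'j}+\kappa_{i'j'}=0.$$

Thus $\kappa_{ij}=v_j-v_i$ for some $v\in V$, and translation by $-v$ makes every $\kappa_{ij}$ zero.

Now let $p$ be a terminal. Suppose that $p_i\ne p_j$ and $p_{i'}\ne p_{j'}$ for two disjoint pairs. Extend these pairs to a perfect matching. Some step of its routing has $p$ as an end. That step fails to be parallel to at least one of $e_i+e_j$ and $e_{i'}+e_{j'}$, contradicting $(*)$.

So the pairs with $p_i\ne p_j$ form a bipartite graph without two disjoint edges. All of them therefore contain one common element of $I\cup J$. The other $2n-1$ coordinates of $p$ in $I\cup J$ have a common value $\tau$. ∎

Terminals of the second and third forms will be called *displaced*. They play the part of the source and sink nodes in a scaled copy of the network, as in Section 4. The next remark is the only place where the converters are used.

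**Remark 6:** There are no displaced terminals.

**Proof:** Fix $\tau$, $y$ and $s\ne0$, and put

$$A_i=\tau\mathbf 1-se_i+y,\qquad B_j=\tau\mathbf 1+se_j+y.$$

The line through $A_i$ and $B_j$ is parallel to $e_i+e_j$ and lies in the hyperplane $p_j-p_i=s$. By Remark 5, it contains no terminal other than possibly these two points.

Route a perfect matching containing $(i,j)$. By $(*)$, every step with an end on this line runs along it. Apply (6) first to the indicator function of the line, and then to that function multiplied by $p_j$. We obtain

$$\beta(A_i)+\beta(B_j)=0,\qquad s\,\beta(B_j)\ge0.$$

Since $i$ and $j$ are arbitrary, there is a number $\alpha=\alpha(\tau,s,y)$ such that

$$\beta(B_j)=\alpha\ \text{ for all }j,\qquad \beta(A_i)=-\alpha\ \text{ for all }i,\qquad \alpha s\ge0. \tag{7}$$

Only finitely many of the numbers $\alpha$ are nonzero.

Fix $r\in\{1,2\}$. Choose $I'\subseteq I$ with $h_r$ elements and $J'\subseteq J$ with $g_r$ elements. Let $z$ be the integer point in which the sources in $I'$ ship their units to converter $r$, the sinks in $J'$ receive their units from it, and all other sources and sinks use their slack arcs. The linear map

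$$L(p)=y(p)+\Big(\sum_{j\in J'}p_j-a_r\sum_{i\in I'}p_i\Big)w_r$$

vanishes on every column used by $z$, and hence on $\mathbf 1$. By (6), for any function $\psi$ on $\mathbb R^2$,

$$\sum_p\beta(p)\,\psi(L(p))=0.$$

Routing a perfect matching gives in the same way $\sum_p\beta(p)\,\psi(y(p))=0$.

The maps $L$ and $y(\cdot)$ agree at all terminals except the following:

$$L(A_i)=y+a_rsw_r\quad(i\in I'),\qquad L(B_j)=y+sw_r\quad(j\in J').$$

Subtract the two equations, use (7), and divide by $h_r$. The result is

$$\sum_{\tau,s,y}\alpha\Big\{a_r\big[\psi(y+sw_r)-\psi(y)\big]-\big[\psi(y+a_rsw_r)-\psi(y)\big]\Big\}=0. \tag{8}$$

For $r=1$ and $\psi(y)=y_1^2y_2$, equation (8) reads

$$a_1(1-a_1)\sum\alpha s^2y_2=0.$$

For $r=2$ and $\psi(y)=y_2^3$, it reads

$$a_2(1-a_2)\sum\alpha s^2\big(3y_2+(1+a_2)s\big)=0.$$

Since $a_1$ and $a_2$ are positive and different from 1, it follows that $\sum\alpha s^3=0$. By (7), each term $\alpha s^3$ is nonnegative. Hence every $\alpha$ is zero. ∎

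**Remark 7:** The set $S$ has at least $\binom n{\lfloor n/2\rfloor}$ points.

**Proof:** Route any perfect matching. The routing is not empty, since the moment is nonzero. Entering and leaving weights balance at every nonterminal, and each step increases height. Any step can therefore be extended in both directions to a chain of steps from one terminal to another.

By Remark 6, this chain runs from a point $\tau\mathbf 1+y$ to a point $\tau'\mathbf 1+y'$ with $\tau'>\tau$. It must therefore use all $n$ columns of the matching.

Put $k=\lfloor n/2\rfloor$, and let $p$ be a point of the chain by which exactly $k$ different columns have been used. The least coordinate of $p$ in $I\cup J$ is $\tau$. The larger coordinates identify $k$ sources and $k$ sinks that are matched with each other. These two sets are determined by $p$ alone, so a given point $p$ arises in this way for at most $k!\,(n-k)!$ of the $n!$ matchings. ∎

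### 5.4 The Lower Bound

**Theorem 2:** Let $a_1,a_2$ be positive rational numbers different from 1, and let $n_0$ be as in Section 5.1. Every pure model of $P_n$ has size at least

$$\frac{1}{2^{n_0+1}(n^2+6n+1)}\binom n{\lfloor n/2\rfloor}.$$

For fixed $a_1,a_2$, this is $\Omega(2^n/n^{5/2})$. The same bound holds for every polyhedron that is contained in $P_n$ and contains all its integer points.

**Proof:** By Remark 3, it suffices to show that every layout of order $n$ satisfies

$$|S|\ge2^{-n_0}\binom n{\lfloor n/2\rfloor}.$$

This is immediate for $n\le n_0$. Let $n>n_0$. If the layout is irreducible, apply Remark 7. Otherwise, Remark 4 and induction give

$$|S|\ge2\cdot2^{-n_0}\binom{n-1}{\lfloor (n-1)/2\rfloor}\ge2^{-n_0}\binom n{\lfloor n/2\rfloor}.\qquad∎$$

The base 2 cannot be increased for the whole range of polyhedra covered by the theorem. Indeed, the convex hull of the integer points has a pure model of size $2^nn^{O(1)}$, by a dynamic program like the one in [5]. A path chooses an arc for each source in turn and then for each remaining sink. Its nodes record the sinks already used and the totals entering and leaving the converters.

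## 6. COMPUTATIONAL IMPLICATIONS

With one gain arc of fixed rational multiplier, any pure network algorithm solves the GN problem on a network larger by only a constant factor. Averaging the copies recovers an optimal flow. In particular, the method of [1] applies without any treatment of quasi-trees or loop factors.

With two gain arcs, no exact pure model of polynomial size is available in general, even for unit supplies and multipliers equal to 2. The additional apparatus of [3] thus addresses a class that is exponentially more expressive than the pure class.

Theorem 2 concerns reformulation and does not say that optimization is difficult. GN problems can be solved in strongly polynomial time [2]. The theorem also leaves room for reductions that depend on the objective, or that solve a sequence of pure problems.

## 7. LIMITS OF GENERALITY

The proof of Theorem 2 places the nodes of the model in space, so it applies only to network models. One may ask whether multipliers can be removed by allowing any totally unimodular matrix in place of a pure one. We call the resulting systems *totally unimodular models*. When many multipliers are present, there is an arithmetic obstruction to these as well.

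Let $p_1,\dots,p_n$ be the first $n$ primes, with $n\ge2$. Arrange $n$ nodes in a cycle, and join node $k$ to its successor by three arcs with multipliers $1$, $p_k$ and $1/p_k$. Give node 1 requirement 1 and all other nodes requirement 0. Let $R_n$ be the polyhedron of nonnegative flows satisfying these requirements.

**Theorem 3:** Every totally unimodular model of $R_n$, with arbitrary real requirements, bounds and affine map, has size $\Omega(2^{n/2}/n^2)$.

**Proof:** Let $G>H$ be the products of two disjoint subsets of $\{p_1,\dots,p_n\}$. Choosing one arc at each stage gives a loop whose multipliers have product $G/H$. This loop supports a vertex of $R_n$. The flow leaving node 1 at that vertex is

$$t=\frac{H}{G-H},$$

and this fraction is in lowest terms.

Let $q\le2^n$ be a prime other than $p_1,\dots,p_n$. Two of the $2^n$ subset products are congruent modulo $q$. Cancelling their common factors gives a pair $G>H$ with $q\mid G-H$. By Chebyshev's estimate, $\Omega(2^n/n)$ different primes therefore divide denominators of the numbers $t$.

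Now consider a model of size $M$. Translating, negating and splitting variables, and adding slack variables, preserve total unimodularity. We may thus assume that it is $\{x\ge0:Ax=b\}$, with full row rank and at most $2M$ columns.

Every vertex of $R_n$ is the image of a vertex of this system, because its preimage is a nonempty face. At such a vertex, $x_j=\sum_l\varepsilon_{jl}b_l$ with $\varepsilon_{jl}\in\{0,\pm1\}$. The flow leaving node 1 is a fixed affine function $F_0+\sum_jF_jx_j$. Consequently, with $D=4M^2+1$, every one of the numbers $t$ has the form

$$t=\varepsilon^T\xi,\qquad \varepsilon\in\{0,\pm1\}^D,$$

where the fixed vector $\xi$ lists $F_0$ and the products $F_jb_l$, padded with zeros.

Among these vectors $\varepsilon$, choose a basis $\varepsilon^1,\dots,\varepsilon^\rho$ of their span. Let $t_k=H_k/(G_k-H_k)$ be the corresponding numbers. Let $\delta$ be a nonzero $\rho\times\rho$ minor of the basis, so that $|\delta|\le D^{D/2}$ by Hadamard's inequality. By Cramer's rule, each $\delta\varepsilon$ is an integer combination of the basis vectors. Hence each $\delta t$ is an integer combination of $t_1,\dots,t_\rho$.

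All the denominators therefore divide the nonzero integer $\delta\prod_k(G_k-H_k)$. Its absolute value is at most $D^{D/2}(p_1\cdots p_n)^D$, so it has $O(D(\log D+n\log n))$ prime factors. Comparing the two counts gives

$$D(\log D+n\log n)=\Omega(2^n/n).$$

Either $D\ge2^n$, or $D=\Omega(2^n/(n^2\log n))$. The stated bound follows in both cases. ∎

Three questions remain open. We do not know whether a bounded number of small multipliers already defeats totally unimodular models. We do not know whether the size in Theorem 1, which is linear in $\max\{g,h\}$, can be made polynomial in the number of digits of $g$ and $h$. Finally, both lower bounds use exact equality of polyhedra, and we make no claim about approximate models.

## REFERENCES

1. W. H. Cunningham (1976). A Network Simplex Method. *Math. Programming* 11, 105–116.

2. D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh (2024). A Strongly Polynomial Algorithm for Linear Programs with At Most Two Nonzero Entries per Row or Column. *Proc. 56th ACM Symposium on Theory of Computing*.

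3. J. Elam, F. Glover and D. Klingman (1977). A Strongly Convergent Primal Algorithm for Generalized Networks. Research Report CCS 288, Center for Cybernetic Studies, University of Texas at Austin. Journal version: *Math. Oper. Res.* 4 (1979), 39–59.

4. S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf (2015). Exponential Lower Bounds for Polytopes in Combinatorial Optimization. *J. ACM* 62, Article 17.

5. S. Fiorini and K. Pashkovich (2015). Uncapacitated Flow-Based Extended Formulations. *Math. Programming* 153, 117–131. arXiv:1306.3119.

6. F. Glover and D. Klingman (1973). On the Equivalence of Some Generalized Network Problems to Pure Network Problems. *Math. Programming* 4, 269–278.

7. D. S. Hochbaum, N. Megiddo, J. Naor and A. Tamir (1993). Tight Bounds and 2-Approximation Algorithms for Integer Programs with Two Variables per Inequality. *Math. Programming* 62, 69–83.

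8. T. Rothvoss (2017). The Matching Polytope Has Exponential Extension Complexity. *J. ACM* 64, Article 41.
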